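# A quasi-polynomial characterization of worst-order bottom-up compilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Kronecker width, a combinatorial parameter that governs bottom-up compilation when the vtree is fixed and the constraints may come in any order. Consider $m$ constraints given as Tree Decision Diagrams (TDD) of width $v$ on one vtree, with Kronecker width $k$. On that vtree, the conjunction of some subset of the constraints needs size $2^k$, both as a structured DNNF and as a tree tensor network. We prove a converse: the conjunction of every subset has a tree tensor network of width $2^{O(k\log^2(2mv))}$. For CNF formulas of polylogarithmic Kronecker width, we also count models in quasi-polynomial time without being given a vtree. TDDs themselves do not achieve these bounds. They need exponential size on some formulas of MIM-width 3, and doubly exponential width in the treewidth, contrary to a recently stated bound.

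## 1 Introduction

*Knowledge compilation* translates a system of constraints into a data structure on which queries such as model counting are easy. A standard method is *bottom-up* compilation: represent each constraint on a common vtree, conjoin the constraints one at a time, and minimize after each step. Capelli, Choi, Mengel, Muñoz and Van den Broeck [7] introduced TDD as a target language for this method. De Colnet and Szeider [9] generalized it to algebraic TDD (ATDD), which are tree tensor networks in a canonical form.

The cost of the method is determined by its intermediate results. It is analyzed in [7] by bounding the width of *all* subsystems of the input, which gives a guarantee for every order of the constraints. That paper asks whether the analysis extends to formulas of bounded MIM-width, and proposes to study conjunctions of arbitrary TDD constraints. Behind both questions lies a more general one: which systems have only small subsystems? Earlier work gives sufficient conditions [4, 7, 9, 20] and lower bounds for particular formulas [8].

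In this paper, we show that for tree tensor networks there is only one obstruction, up to a quasi-polynomial. Suppose that $k$ constraints each link one bit below a node of the vtree to one bit outside it, and that all these bits can be set independently. Their conjunction then needs size $2^k$. We call the largest such $k$ the *Kronecker width*. Our main result is that for $m$ constraints of TDD width $v$, all subsystems have ATDD width $2^{O(k\log^2(2mv))}$. The usual product bound is $v^m$.

It follows that, on a fixed vtree and in the worst order, ATDD compilation is quasi-polynomially optimal among all compilers into structured DNNF or tree tensor networks. For CNF formulas we also obtain a model counter that needs no vtree.

The closest earlier bound is reported in [9] and concerns clauses. The rank of a CNF formula at a cut is at most $(m+1)^j$, where $j$ is the smaller of the two induced matching numbers between the crossing clauses and the variables on one side. This is polynomial for bounded $j$, but it has no converse. Our parameter is at most $j$, and it can be 2 when $j$ is linear in $m$. We do not know whether bounded Kronecker width gives polynomial rank for CNF formulas.

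Finally, we show that TDD cannot replace ATDD in these results. This answers the question on MIM-width negatively. It also refutes the single-exponential treewidth bounds stated in [7, Section 6].

Section 2 contains preliminaries and Section 3 defines Kronecker width. Section 4 proves the main combinatorial theorem, which Section 5 applies to compilation and counting. Section 6 compares Kronecker width with other measures. Proofs of statements marked $(\star)$ are in the appendix.

## 2 Preliminaries

**Systems and formulas.** We write $2^X$ for the set of assignments to $X$, and $n=|X|$. A *system* $\Phi=(f_1,\dots,f_m)$ is a list of Boolean functions over $X$. For $I\subseteq[m]$, the *subsystem* $f_I=\bigwedge_{i\in I}f_i$ is again a function over $X$. A CNF formula is a system of non-tautological clauses. Two clauses *clash* if they contain opposite literals. For a clause $c$ and $A\subseteq X$, we let $c_A$ be the part of $c$ on $A$.

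**Rectangles and rank.** For $A\subseteq X$ we always write $B=X\setminus A$. The matrix of $f$ at $A$ has the entry $f(\alpha\times\beta)$ in row $\alpha\in2^A$ and column $\beta\in2^B$. Its rank over $\mathbb Q$ is $\operatorname{rk}_A(f)$. Its rows are the *$A$-subfunctions* of $f$, and the nonzero ones are *non-trivial*. A *rectangle* is a set $R=R^A\times R^B\subseteq 2^A\times 2^B$.

**Structured DNNF.** A *vtree* $T$ is a rooted binary tree whose leaves are the variables. We let $X_t$ be the set of variables below the node $t$. A structured DNNF respecting $T$ is an $\{\wedge,\vee\}$-circuit over literals in which every $\wedge$-gate separates its variables according to the two children of some node of $T$. OBDD, SDD and TDD are special cases.

**Fact 1** ([5, 17]). *If $f$ has a structured DNNF of size $\sigma$ respecting $T$, then at every $X_t$ the models of $f$ are a union of at most $\sigma$ rectangles.*

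**TDD.** The *factor width* $\mathsf{fw}(f,T)$ is the maximum over $t$ of the number of distinct non-trivial $X_t$-subfunctions. We let $\mathsf{fw}(f)=\min_T\mathsf{fw}(f,T)$.

**Fact 2** ([7, Section 5]). *For $f\neq0$, the least width of a TDD for $f$ respecting $T$ is $\mathsf{fw}(f,T)$. A clause has a TDD of width 2 on every vtree.*

**Tree tensor networks.** A *tree tensor network* (TTN) stores at each node $t$ a list of functions $2^{X_t}\to\mathbb Q$. At an internal node, each function is given as a linear combination of products of one function from each child. The root stores the represented function. The *width* is the length of the longest list.

**Fact 3** ([9]). *For $f\neq0$, the least width of a TTN for $f$ respecting $T$ is $\max_t\operatorname{rk}_{X_t}(f)$. It is attained by a canonical TTN, the ATDD of $f$. Converting a TDD to an ATDD, conjoining two ATDDs on the same vtree, and counting the models of an ATDD take polynomial time.*

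The coefficients of an ATDD are entries of reduced echelon bases of 0/1 matrices. At width $r$ they therefore have $O(r\log(r+1))$ bits, however many operations produced them.

**MIM-width.** The *incidence graph* of a formula joins each clause to its variables. A branch decomposition is a subcubic tree whose leaves are the vertices of this graph. Each tree edge splits the vertices in two and defines a bipartite graph of crossing edges. The *MIM-width* is the least $d$ such that, in some branch decomposition, none of these bipartite graphs has an induced matching with more than $d$ edges.

## 3 Kronecker width

Let $\Phi$ be a system and $A\subseteq X$. We call $I\subseteq[m]$ a *Kronecker set at $A$* if there are invertible matrices $G_i\in\{0,1\}^{2\times2}$ for $i\in I$, and assignments $\alpha_p\in2^A$ and $\beta_q\in2^B$ for $p,q\in\{0,1\}^I$, such that
$$f_i(\alpha_p\times\beta_q)=G_i(p_i,q_i)\qquad\text{for all } i\in I \text{ and all } p,q.$$
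Let $\kappa(\Phi,A)$ be the largest size of such a set. The *Kronecker width* is
$$\mathsf{kw}(\Phi,T)=\max_t\kappa(\Phi,X_t),\qquad \mathsf{kw}(\Phi)=\min_T\mathsf{kw}(\Phi,T).$$

**Proposition 4.** *Let $k=\mathsf{kw}(\Phi,T)$. There is a subsystem $f_I$ for which every structured DNNF respecting $T$ has size at least $2^k$, and every TTN respecting $T$ has width at least $2^k$.*

*Proof.* Take a Kronecker set $I$ of size $k$ at some $X_t$. The matrix of $f_I$ contains the Kronecker product $\bigotimes_{i\in I}G_i$. After permuting rows and columns, each $G_i$ is upper triangular with ones on the diagonal, and hence so is the product. Its rank is $2^k$, and no rectangle of ones contains two diagonal entries. Apply Facts 1 and 3. ∎

For CNF formulas the definition is syntactic. A literal of a clause $c\in S$ is *private* in $S$ if no other clause of $S$ contains it. A set $S$ of clauses is a *matching at $A$* if no two of its clauses clash and each has a private literal on $A$ and a private literal on $B$.

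**Proposition 5.** *The Kronecker sets of a CNF formula at $A$ are exactly its matchings at $A$.*

*Proof.* Given a matching, falsify all its literals. Then let $p_i$ and $q_i$ be the values of two private literals of the $i$-th clause, one on each side. This clause evaluates to $p_i\vee q_i$, whose matrix is invertible.

Conversely, let $I$ be a Kronecker set. The zeros of a clause form a rectangle, so each $G_i$ has exactly one zero, say at $(0,0)$. Then $\alpha_p$ satisfies the $i$-th clause if and only if $p_i=1$, and likewise for $\beta_q$. The assignment with $p=q=0$ falsifies all clauses of $I$, so none clash. Taking $p$ or $q$ to be a unit vector gives the private literals. ∎

## 4 Simultaneous rectangle partitions

A function is *$w$-simple at $A$* if $2^A\times2^B$ can be covered by $w$ rectangles on each of which the function is constant. A clause is 3-simple. A TDD of width $v$ has at most $v+1$ distinct rows at $X_t$, so it is $(2v+2)$-simple there.

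**Theorem 6.** *Let $\Phi$ consist of $m$ functions that are $w$-simple at $A$, and let $k=\kappa(\Phi,A)$. Then $2^A\times2^B$ can be partitioned into at most*
$$P=(2mw^2+1)^{\,k\log_{4/3}(mw^4+1)}=2^{O(k\log^2(2mw))}$$
*rectangles, on each of which every $f_i$ has rank at most 1. In particular, for every $I\subseteq[m]$, the models of $f_I$ are a disjoint union of at most $P$ rectangles, and $\operatorname{rk}_A(f_I)\le P$.*

For $m=1$ this is the classical conversion of covers into partitions by Aho, Ullman and Yannakakis [1]. For pairwise clashing clauses it is the bound of Yannakakis for clique versus independent set [21].

The proof uses the number of certified Kronecker sets as a potential. Counting shattered sets in this way is an idea from learning theory [2, 3]. For clauses, $\kappa$ is the mutual VC dimension, in the sense of Hu and Peale [14], of the families of clause sets satisfied on the two sides.

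**Frames and witnesses.** Fix a cover with at most $w$ rectangles for each $f_i$. A *frame for $i$* is an array $(R_{pq})_{p,q\in\{0,1\}}$ of rectangles from this cover such that the values of $f_i$ on them form an invertible matrix $G$. Its four *events* are
$$U_p=R_{p0}^A\cap R_{p1}^A,\qquad V_q=R_{0q}^B\cap R_{1q}^B\qquad(p,q\in\{0,1\}).$$
Thus $f_i$ equals $G(p,q)$ on $U_p\times V_q$. In total there are at most $mw^4$ frames and at most $e=2mw^2$ events. For a rectangle $Z=U\times V$ and an event $E$, we write $Z\cap E$ and $Z\setminus E$ for the rectangles obtained by restricting the relevant side.

A *witness* consists of a set $I\subseteq[m]$ and one frame for each $i\in I$, with events $U_{i,0},U_{i,1},V_{i,0},V_{i,1}$. It *lives in* $Z=U\times V$ if for every $p\in\{0,1\}^I$,
$$U\cap\bigcap_{i\in I}U_{i,p_i}\ne\emptyset\qquad\text{and}\qquad V\cap\bigcap_{i\in I}V_{i,p_i}\neq\emptyset .$$
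In that case $I$ is a Kronecker set. Let $N(Z)$ be the number of witnesses living in $Z$. Then $N(Z)\le(mw^4+1)^k$, and shrinking $Z$ does not increase $N(Z)$. If $Z$ is nonempty, the empty witness gives $N(Z)\geq1$.

**Lemma 7.** *If some $f_i$ has rank at least 2 on $Z$, then there is an event $E$ with $Z\cap E\neq\emptyset$ and $N(Z\cap E)\le\frac34N(Z)$.*

*Proof.* Choose an invertible $2\times2$ submatrix of $f_i$ in $Z$, and a rectangle of the cover for each of its entries. This gives a frame $\varphi$ whose events $U_0,U_1,V_0,V_1$ all meet $Z$. The two rows of its matrix differ, so $U_0\cap U_1=\emptyset$. Likewise $V_0\cap V_1=\emptyset$.

Call a witness *full* if it lives in all four of $Z\cap U_0$, $Z\cap U_1$, $Z\cap V_0$ and $Z\cap V_1$.

A full witness $W$ has no frame for $i$. Otherwise both row events of that frame would meet $U_0$, and both column events would meet $V_0$. Then $f_i$ would have an invertible $2\times 2$ submatrix inside $U_0\times V_0$, where it is constant.

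We can therefore add $\varphi$ to $W$. The witness $W+\varphi$ lives in $Z$, because $W$ is full. It lives in none of the four restrictions, because opposite events are disjoint. The map $W\mapsto W+\varphi$ is injective.

Suppose that $a$ witnesses are full. Then $a$ further witnesses of $Z$ live in no restriction, and each remaining one lives in at most three. Hence
$$\sum_{E\in\{U_0,U_1,V_0,V_1\}}N(Z\cap E)\le4a+3\,(N(Z)-2a)\le3N(Z).$$
One of the four terms is at most $\frac34N(Z)$. ∎

*Proof of Theorem 6.* Call a rectangle *good* if every $f_i$ has rank at most 1 on it. We show by induction on $\ell$ that every rectangle $Z$ with $N(Z)<(4/3)^{\ell+1}$ has a partition into at most $(e+1)^\ell$ good rectangles.

For $\ell=0$ the rectangle $Z$ is good, since otherwise Lemma 7 would give a nonempty rectangle with $N<1$.

Let $\ell\ge1$. As long as $Z$ is not good, take $E$ from Lemma 7, set $Z\cap E$ aside, and replace $Z$ by $Z\setminus E$. No event is chosen twice, since a chosen event must meet the current rectangle. We end with one good rectangle and at most $e$ rectangles with $N<(4/3)^\ell$. By induction, this gives at most $1+e(e+1)^{\ell-1}\le(e+1)^\ell$ good rectangles.

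Now take $Z=2^A\times2^B$ and $\ell=\lfloor k\log_{4/3}(mw^4+1)\rfloor$. Inside a good rectangle the models of each $f_i$ form a rectangle, and hence so do the models of $f_I$. ∎

At this level of generality, the exponent cannot be improved.

**Proposition 8** $(\star)$**.** *For infinitely many $w$ and every $k\geq 1$, there is a system of $k$ functions, $w$-simple at a common set $A$, whose conjunction has rank $2^{\Omega(k\log^2w)}$ at $A$.*

## 5 Bottom-up compilation

**Compiling on a fixed vtree.** The *ATDD compiler* starts from the constant 1 and conjoins the constraints in the given order, keeping the current result as an ATDD. It does not compute the partition of Theorem 6, which appears only in the analysis.

**Theorem 9.** *Let $\Phi$ consist of $m$ constraints given as TDDs of width at most $v$ respecting $T$, and let $k=\mathsf{kw}(\Phi,T)$. Then*
$$2^k\ \le\ \max_{I\subseteq[m]}\ \max_{t}\ \operatorname{rk}_{X_t}(f_I)\ \le\ 2^{O(k\log^2(2mv))}.$$
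*For every order of the constraints, the ATDD compiler runs in time $n^{O(1)}\,2^{O((k+1)\log^2(2mv))}$. The models of $\Phi$ can be counted in the same time.*

*Proof.* The inequalities are Proposition 4 and Theorem 6 with $w=2v+2$. Every intermediate result is the ATDD of a subsystem. By Fact 3, each of the $m$ steps takes time polynomial in $n$, $v$ and the largest rank. ∎

**Corollary 10.** *For a class of inputs $(\Phi,T)$ as in Theorem 9, the following are equivalent.*

1. *The Kronecker width $\mathsf{kw}(\Phi,T)$ is polylogarithmic in the input size.*
2. *The ATDD compiler runs in quasi-polynomial time for every order.*
3. *Some bottom-up compiler, whose intermediate results are structured DNNFs or TTNs respecting $T$, keeps them of quasi-polynomial size for every order.*

*Proof.* Theorem 9 shows that 1 implies 2, and 2 clearly implies 3. For the last implication, put the constraints of a largest Kronecker set first and use Proposition 4. ∎

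The corollary concerns the worst order on a fixed vtree. It gives no lower bound for a compiler that chooses its order or changes its vtree.

**Counting without a vtree.** For CNF formulas, it is enough that a good vtree exists.

**Theorem 11** $(\star)$**.** *There is a deterministic polynomial-space algorithm that, given only a CNF formula $F$ with $n$ variables and $m$ clauses, counts its models in time $2^{O((\mathsf{kw}(F)+1)\log^3(n+m))}$.*

Together with Proposition 4, this shows that if all subformulas of $F$ have quasi-polynomial structured DNNFs on one unknown vtree, then the models of $F$ can be counted in quasi-polynomial time.

The algorithm splits formulas into components, branches on literals, and applies inclusion–exclusion to clauses. As in Lemma 7, some step always has a branch that destroys a constant fraction of the matchings at a hidden cut. We search for a suitable step by the method of Ehrenfeucht and Haussler [10]. Related branching arguments are used for independent sets [12].

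## 6 Comparing Kronecker width with other measures

**MIM-width.** Formulas of bounded MIM-width include those of bounded primal or incidence treewidth, and they have polynomial-size structured DNNFs [4, 20].

**Proposition 12.** *A formula of MIM-width $d$ has Kronecker width at most $2d$.*

*Proof.* Remove the clause leaves from an optimal branch decomposition and root it to obtain a vtree. Each $X_t\neq X$ is the set of variables on one side of an edge of the decomposition. Let $S$ be a matching at $X_t$. The clauses of $S$ on one side of that edge, each with a private variable on the other side, form an induced matching. So each side contains at most $d$ clauses of $S$. ∎

Kronecker width is strictly more general. In a *hitting formula* any two clauses clash, which makes counting easy [15]. Such a formula has Kronecker width at most 1 on every vtree. Using a separate variable for each clash makes its incidence graph a subdivided clique, and these graphs have unbounded MIM-width [16].

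It also matters that the same clauses have private literals on both sides. For the clauses $x_i\vee y$ and $x\vee y_i$, with $A=\{x,x_1,x_2,\dots\}$, both one-sided induced matching numbers of [9] are at least $m/2$, while $\kappa=2$.

**TDD.** Compilation into TDD has a different obstruction. Call a set $S$ of clauses a *multiplexer at $A$* if:

- the parts $c_A$ for $c\in S$ do not clash, and each has a private literal;
- for each $c\in S$, some assignment $\beta_c\in2^B$ falsifies $c_B$ and satisfies all other clauses of $S$.

**Proposition 13.** *Let $F$ be a CNF formula with $m$ clauses, and let $d$ be the largest size of a multiplexer at any $X_t$. Then $2^d-1\le\max_{F'\subseteq F}\mathsf{fw}(F',T)\le(m+1)^d$.*

*Proof.* A multiplexer $S$, taken as a formula, has the subfunctions $\bigwedge_{c\in J}c_B$ for all $J\subseteq S$. The assignments $\beta_c$ distinguish them, which gives the lower bound.

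For the upper bound, fix $F'$, $A=X_t$ and $\alpha\in2^A$. Let $K$ be the set of clauses of $F'$ not satisfied by $\alpha$. Choose a minimal $J\subseteq K$ such that $\bigwedge_{c\in J}c_B$ is the subfunction of $\alpha$. Then choose a minimal $S\subseteq J$ with the same literals on $A$ as $J$. By the two minimality conditions, $S$ is a multiplexer.

The clauses $c\in F'$ for which $c_A$ uses only literals of $S$ form a set between $J$ and $K$. So $S$ determines the subfunction, and there are at most $(m+1)^d$ choices for $S$. ∎

Every matching is a multiplexer, but the converse fails badly: $r$ variables in $B$ can address a multiplexer of size $2^r$. The next two theorems show that no choice of vtree avoids this.

**Theorem 14** $(\star)$**.** *For infinitely many $n$, there is a CNF formula with $n$ variables, $O(n)$ clauses, MIM-width at most 3 and factor width $2^{\Omega(n)}$.*

**Theorem 15** $(\star)$**.** *For all $r,h\geq1$, there is a CNF formula $F$ with $3^h2^{\Theta(r)}$ variables and clauses, primal treewidth at most $6r$, and*
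$$\log_2\mathsf{fw}(F)\ \ge\ \min\{2^r-1,\ rh/2\}.$$

Taking $h=r$ gives formulas of treewidth $O(\log n)$ whose TDDs have size $n^{\Omega(\log n)}$. Taking $h=2^{r+1}$ gives width doubly exponential in the treewidth. Up to constants in the exponents, these match the known upper bounds $n^{O(k)}$ [11] and $2^{2^{O(k)}}$ [6] for treewidth $k$.

Theorem 15 contradicts the bounds $2^k$ for primal and incidence treewidth and $3^{k+2}$ for circuit treewidth stated in [7, Section 6]. The argument given there for formulas counts the subfunctions obtained by assigning all variables in or below a bag. In the vtree, however, bag variables that also occur higher up lie outside the subtree, where they can address a multiplexer. The existence of TDDs of FPT size is unaffected, by [6], and so is Fact 2.

## 7 Conclusion

For TDD constraints on a fixed vtree, Kronecker width determines the worst-order cost of ATDD compilation up to a quasi-polynomial. It also gives a lower bound for every class of structured DNNF. TDDs face the additional obstruction of multiplexers, which can make them exponentially larger.

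Two questions remain open. Proposition 8 uses constraints that are much richer than clauses, so the rank of a CNF formula could still be $m^{O(k)}$. This would give polynomial-time compilation on any vtree of bounded Kronecker width. Also, Theorem 6 gives a rectangle partition at each node separately. We do not know whether these partitions can be combined into one structured deterministic DNNF of quasi-polynomial size.

## Appendix

### Proof of Proposition 8

We use disjointness of small sets, following Razborov [18]. Let $u=2^\ell$. The assignments on the two sides encode subsets $a,b\subseteq[u]$ of size at most $\ell$, and $f$ tests whether $a\cap b=\emptyset$.

The zeros of $f$ are covered by $u$ rectangles. For a uniformly random $D\subseteq[u]$, the rectangle $\{a\subseteq D\}\times\{b\cap D=\emptyset\}$ contains a given disjoint pair with probability at least $u^{-2}$. There are at most $(u+1)^{2\ell}$ pairs, so $O(u^2\ell^2)$ such rectangles cover the ones. Thus $f$ is $w$-simple for some $w=\Theta(u^3)$.

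The identity $f(a,b)=\sum_{S\subseteq a\cap b}(-1)^{|S|}$ factors the matrix as $J\Sigma J^{\top}$. Here $J$ is the unitriangular inclusion matrix, and $\Sigma$ is diagonal with entries $\pm1$. The rank is therefore at least $\binom u\ell=2^{\Omega(\log^2w)}$. For $k$ copies of $f$ on disjoint variables, the ranks multiply. ∎

### Proof of Theorem 11

Let $s=n+m$ and $k=\mathsf{kw}(F)$. Let $\mu(H)$ be the probability that a uniform assignment satisfies $H$. We write $H[\ell]$ for the result of making the literal $\ell$ true, and $H[\neg c]$ for the result of making all literals of $c$ false. Satisfied clauses and false literals are removed, and the remaining clauses keep their indices. There are two kinds of *rules*:
$$\mu(H)=\tfrac12\mu(H[\ell])+\tfrac12\mu(H[\neg\ell]),$$
$$\mu(H)=\mu(H-c)-2^{-|c|}\,\mu\big((H-c)[\neg c]\big).$$
Their *main branches* are $H[\ell]$ and $(H-c)[\neg c]$. In every branch, the number of variables plus clauses decreases.

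**The algorithm.** The procedure $\mathrm{Count}(G,r)$ returns $\mu(G)$ or fails. It multiplies the values of the connected components of $G$, and fails if one of them fails. Components with at most one variable are evaluated directly. Every other component $H$ is called *large* and is treated as follows.

1. If $r=0$, fail.
2. Try the rules for $H$ in turn, calling Count with budget $r-1$ on the main branch. If all these calls fail, fail.
3. For the first successful rule, call Count with budget $r$ on its other branch. Combine the two values, or fail if this call fails.

We run $\mathrm{Count}(F,r)$ for $r=0,1,\dots$ until it succeeds. Any returned value is correct, and the space used is polynomial.

A call and its descendants with the same budget treat at most $s$ large components, because step 3 removes a variable or a clause. Each of these components causes at most $2s$ calls with budget $r-1$. The time is thus $s^{O(r+1)}$. It remains to show that some budget $r=O((k+1)\log^2s)$ succeeds.

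**Progress at one cut.** Let $N_A(H)$ be the number of matchings of $H$ at $A$, including the empty one. A matching in a formula obtained from $H$ by deleting clauses and conditioning is also a matching in $H$. Indeed, the removed literals are all false under one assignment, so restoring them creates no clash.

Suppose that $c\in H$ has a literal $\ell$ on $A$ and a literal $\ell'$ on $B$. Let $S$ be a matching in all three of
$$H[\ell],\qquad H[\ell'],\qquad (H-c)[\neg c].$$
The first two formulas show that no clause of $S$ contains $\ell$ or $\ell'$. The third shows that no clause of $S$ clashes with $c$, and that each has private literals outside $c$ on both sides. So $S\cup\{c\}$ is a matching of $H$, and it belongs to none of the three formulas.

If there are $a$ such sets $S$, the three values of $N_A$ sum to at most $3a+2(N_A(H)-2a)\le2N_A(H)$. Hence some main branch $H'$ satisfies $N_A(H')\le\frac23N_A(H)$.

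**The potential.** Fix a vtree of Kronecker width $k$. For every $Y\subseteq X$ with $|Y|\geq2$, there is a set $A_Y=X_t$ containing between one third and two thirds of $Y$. Splitting $X$ recursively in this way gives a hierarchy in which all sets of size at least 2 have depth less than $h=\lceil\log_{3/2}n\rceil$.

Let $H$ be a large component arising in the algorithm, and let $Y$ be the deepest set of the hierarchy that contains its variables. With $L=1+\lfloor k\log_{3/2}(m+1)\rfloor$, define
$$\psi(H)=L\cdot(h-\operatorname{depth}Y)+\lfloor\log_{3/2}N_{A_Y}(H)\rfloor .$$
By Proposition 5 we have $N_{A_Y}(H)\le(m+1)^k$, so the second term is less than $L$. Consequently $1\le\psi(H)\le L(h+1)$. Moreover, the large components of any branch of $H$ have potential at most $\psi(H)$, and strictly less if their set $Y$ is deeper.

Since $H$ is connected and $Y$ is deepest, some clause of $H$ crosses $A_Y$. By the previous paragraph on progress, there is a rule whose main branch has only large components of potential at most $\psi(H)-1$.

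Induction on the size of $G$ now shows that $\mathrm{Count}(G,r)$ succeeds whenever all large components of $G$ have potential at most $r$. Some rule succeeds in step 2, and step 3 succeeds whichever rule was selected. The budget $L(h+1)$ therefore suffices. ∎

### Proof of Theorem 14

Take a bipartite expander of bounded degree with sides $Y,Y'$ of size $n/2$ [13]. Every set containing between one third and two thirds of the vertices has $\Omega(n)$ outgoing edges. The variables are the vertices. For each ordered pair $(x,x')$ of adjacent vertices, with $Z$ the side containing $x'$, the formula $F$ has the clause
$$c_{x,x'}=x\vee\neg x'\vee\bigvee_{z\in Z\setminus\{x'\}}z .$$
It says that $x$ is true whenever $x'$ is the only true variable on its side.

**MIM-width.** List the variables of $Y$ and then those of $Y'$, with each variable $x$ followed by its clauses $c_{x,\cdot}$. The incidence graph is the union of two complete bipartite graphs and of the stars joining $x$ to the clauses $c_{x,\cdot}$. In each complete bipartite graph one part precedes the other, so it contributes at most one edge to an induced matching across a prefix. A prefix cuts at most one star. The MIM-width is thus at most 3.

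**Factor width.** Any vtree has a node $t$ with $n/3\le|X_t|\le2n/3$. By symmetry and bounded degree, we may assume that the expander has an induced matching $x_1x_1',\dots,x_px_p'$ with $x_j\in Y\cap X_t$ and $x_j'\in Y'\setminus X_t$, where $p=\Omega(n)$ and $p\le|Y|-2$.

Give arbitrary values to $x_1,\dots,x_p$, set the rest of $Y$ to 1, and set $Y'$ to 0. This satisfies $F$, since $Y$ has at least two true variables and $Y'$ has none. If we now switch only $x_j'$ to 1, the value of $F$ becomes that of $x_j$. We thus obtain $2^p$ distinct non-trivial $X_t$-subfunctions. ∎

### Proof of Theorem 15

We start from a variant of Razgon's formulas [19], which are hard for linear vtrees. We then add multiplexers that force every good vtree to be almost linear.

Take a complete ternary tree of height $h$. Replace each node by a block of $2r$ vertices and join adjacent blocks completely, obtaining a graph $G$. Let $W$ be a set of $2r$ address variables. For $i\in2^W$, let $[W\neq i]$ be the clause on $W$ that is falsified only by $i$. The formula $F$ has the clauses
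$$y_u\vee y_v\vee z_{uv}\quad(uv\in E(G)),\qquad\quad [W\ne i]\vee y_v\vee z_{v,i}\quad(v\in V(G),\ i\in2^W).$$
Bags consisting of $W$, the $y$-variables of two adjacent blocks, and at most one $z$-variable show that the primal treewidth is at most $6r$.

Fix a vtree $T$ and let $L=\log_2\mathsf{fw}(F,T)$. We assume $L<2^r-1$ and prove $L\geq rh/2$.

**Step 1.** *For every node $t$, a matching of $G$ leaving $\{v: y_v\in X_t\}$ has at most $L$ edges.*

Set $z_{uv}=0$ on the edges of the matching, leave the $y$-variables of their endpoints free, and set all other variables to 1. What remains is $\bigwedge(y_u\vee y_v)$ over these edges. Different values of the endpoints in $X_t$ give different non-trivial subfunctions.

**Step 2.** *If $|X_t\cap W|\le r$, then $X_t$ contains at most $L$ variables $y_v$.*

Set $X_t\cap W$ to 0. Let $I$ be the set of addresses consistent with this, so that $|I|\geq2^r$.

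Suppose that for some $v$, the variable $y_v$ and all $z_{v,i}$ with $i\in I$ lie in $X_t$. Set $y_v=0$, leave these $z_{v,i}$ free, and set all other $y$- and $z$-variables to 1. At address $i$, the value of $F$ is $z_{v,i}$. This gives at least $2^{2^r}-1>2^L$ non-trivial subfunctions, a contradiction.

So for every $v$ with $y_v\in X_t$, there is an address $i(v)\in I$ with $z_{v,i(v)}\notin X_t$. Leave the $y$-variables of $X_t$ free and set all other $y$- and $z$-variables to 1, which satisfies $F$. At address $i(v)$, switching $z_{v,i(v)}$ to 0 makes the value of $F$ equal to $y_v$. Different values of the $y$-variables in $X_t$ therefore give different non-trivial subfunctions.

**Step 3.** *There is an order of $V(G)$ in which every matching leaving a prefix has at most $2L$ edges.*

Walk from the root of $T$ to a leaf, always entering a child with at least as many address variables as its sibling. Let $Y_0$ consist of the final leaf. Let $Y_1,Y_2,\dots$ be the variable sets of the subtrees hanging off this path, from bottom to top. Each $Y_j$ contains at most $r$ address variables, and hence at most $L$ variables $y_v$ by Step 2.

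Order the vertices $v$ by the index $j$ with $y_v\in Y_j$. Each union $Y_0\cup\dots\cup Y_j$ is some $X_t$. So every prefix differs in at most $L$ vertices from a set covered by Step 1.

**Step 4.** *Every order of $V(G)$ has a prefix with an outgoing matching of $rh$ edges.*

We first show that every order of the ternary tree has a prefix with an outgoing matching of $h$ edges. This is clear for $h=1$. For $h>1$, induction gives prefixes $P_1\subseteq P_2\subseteq P_3$ that work for the three subtrees of the root, numbered accordingly. Then $P_2$ contains a node of the first subtree and misses a node of the third. The path between these nodes avoids the second subtree, so it provides one more disjoint edge leaving $P_2$.

Given an order of $V(G)$, order the blocks by the position of their $r$-th vertex. Choose a prefix of blocks with $h$ disjoint outgoing tree edges. Cut the vertex order just after the $r$-th vertex of the last block in this prefix. Every block in the prefix has at least $r$ vertices before the cut, and every other block has at least $r$ vertices after it. Each of the $h$ tree edges therefore gives $r$ disjoint crossing edges of $G$.

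Steps 3 and 4 give $2L\geq rh$. ∎
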